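\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Softmax Routing with Many Experts:\\Inevitable Collapse and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without load balancing, mixture-of-experts models tend to train only a few of their experts. We prove that this must happen as the number $n$ of experts grows. An affine softmax router and its experts, which may be deep networks, are trained jointly by gradient flow from Gaussian weights and biases. The input distribution on the sphere is finitely supported or has a bounded density, and the target is any bounded function. A typical expert starts with speed of order $1/n$. Yet over times of order $n$, all but $o(n)$ experts move by $o(1)$, and the exceptional experts hold almost all routing mass wherever the prediction is still wrong. With a centered router z-loss of any positive strength, these few experts fit the target: the time-averaged excess risk tends to zero. This needs no noise, no teacher model, and no assumption that the flow converges. For finite data and square loss, the penalized flow converges to zero loss and most experts stay untrained forever. The proofs rest on a rigidity theorem: any nonzero limiting gradient signal to the experts, however irregular in time, would dissipate an infinite amount of loss.
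\end{abstract}

\noindent\textbf{Keywords:} mixture of experts, routing collapse, global convergence, mean-field limit, router z-loss

\section{Introduction}

A mixture-of-experts (MoE) layer averages the outputs of many experts with weights chosen by a router. The gradient reaching an expert is proportional to its routing weight. Favored experts therefore learn faster and become more favored. This feedback has been reported since the early deep MoE models \cite{eigen,shazeer}, and it is a main reason for training with load-balancing losses \cite{shazeer,fedus}.

Xu, Deng, and Zeng \cite{xu} ask how routing concentration forms, why it persists when experts are trainable, and how training recovers from it. For fixed experts they identify the selected simplex face below a loss barrier. For trainable experts with one common target, they prove that routing converges to an interior point. Two basic questions remain for an input-conditioned router. Does joint training collapse from a random, nearly balanced start? If it does, can the model still learn its target?

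We answer both in the limit of many experts. With $n$ experts a typical routing weight is of order $1/n$, so the natural time variable is $\tau=t/n$. On this scale one expects a mean-field limit in which every expert moves. However, an expert with logit $q$ and a constant advantage $c>0$ obeys
\[
 \frac{dq}{d\tau}=c\,e^{q},
\]
which blows up at time $e^{-q(0)}/c$. Some experts thus leave the balanced regime almost immediately. The difficulty lies in what follows. These experts move up to $n$ times faster than the others, and they can make the signal seen by everyone else oscillate. We show that no pattern of oscillation allows a positive fraction of the experts to learn.

\paragraph{Main results}
Let $\omega_i$ collect the router row and the parameters of expert $i$. For every $T>0$, almost surely,
\[
 \frac1n\sum_{i=1}^n\ \sup_{t\leq nT}\|\omega_i(t)-\omega_i(0)\|\longrightarrow0 .
\]
Only a set $S_n$ of $o(n)$ experts is trained. Moreover, the routing mass outside $S_n$, multiplied by the pointwise excess loss, vanishes on average over inputs and times (Theorem~\ref{thm:collapse}). This holds for square loss and cross-entropy, every expert-to-router learning-rate ratio, and all positive initialization variances.

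Collapse persists under a router z-loss \cite{zoph} centered at initialization, but the model then learns every bounded target (Theorem~\ref{thm:global}). Its excess risk $\cL$ satisfies
\[
 \frac1{nT}\int_0^{nT}\cL(t)\,dt\longrightarrow0\qquad\text{for every }T>0 .
\]
For finite data, or for an exponential variant of the penalty, the risk is small at all times after a time $o(n)$. For finite data and square loss, every sufficiently large penalized model converges to zero loss, and the collapse holds uniformly over $t\in[0,\infty)$ (Corollary~\ref{cor:finite}).

Both theorems follow from a rigidity property of the limiting dynamics (Theorem~\ref{thm:rigid}). We first illustrate the effect by an explicit finite-$n$ bound in the common-target model of \cite{xu} (Section~\ref{sec:common}).

\subsection{Related work}

\paragraph{Concentration in reduced models}
Besides \cite{xu}, Varre, Rofin, and Flammarion \cite{varre} prove one-hot limits for a value--softmax model with logistic loss, and Kiselev \cite{kiselev} derives load imbalance in a two-expert reinforcement model. Our results allow a shared input-conditioned router and general data. The reciprocal variable $e^{-q}$, which we use throughout, appears in \cite{varre,barzdukas}.

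\paragraph{Training guarantees for mixtures of experts}
Existing guarantees use structure in the data. They cover clustered tasks \cite{chen,kawata}, an orthonormal teacher with a sigmoid router \cite{liao}, and Gaussian-gated mixtures of linear experts \cite{candocia}. Those works give quantitative bounds. Ours is asymptotic in $n$, and applies to arbitrary bounded targets.

\paragraph{Many-expert limits}
Melchor Hernandez, Pastorello, and De Palma \cite{melchor} prove a mean-field limit for uniform mixtures. Jiang et al.\ \cite{jiang} and Vankadara et al.\ \cite{vankadara} derive dynamical mean-field theories in which the width also grows. We show that the limit degenerates for a softmax router with Gaussian initialization in fixed dimension: the limiting parameter distribution never moves.

\paragraph{Global convergence of wide models}
Chizat and Bach \cite{chizat} show that a mean-field gradient flow reaches a global minimizer provided that it converges. The recent extensions in \cite{petit} keep this hypothesis. Other general results add noise \cite{mei} or stay in the lazy regime \cite{lazy}. From \cite{chizat} we take the idea that particles escaping to infinity rule out a nonzero residual. Here the escape takes finite time, so we can apply it to a signal that is only measurable in time. No convergence hypothesis is then needed.

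\section{Problem setup and preliminaries}

\subsection{Joint training as gradient flow}

Let $\X$ be either the unit sphere of $\R^{d_x}$, $d_x\geq2$, with surface measure $\mu$, or a finite subset of that sphere with counting measure $\mu$. Unit inputs model the normalization layer in front of a router. The input distribution is $\rho=h\mu$, where $h$ is bounded, and positive when $\X$ is finite. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

Expert $i$ has parameters $\omega_i=(w_i,b_i,A_i,\theta_i)$, with logit and output
\[
 q_i(x)=b_i+\ip{w_i}{x},\qquad E_i(x)=A_i\,\varphi(\theta_i,x)\in\R^d .
\]
The normalizer, routing vector, and prediction are
\[
 Z=\frac1n\sum_{i=1}^ne^{q_i},\qquad p_i=\frac{e^{q_i}}{nZ},\qquad f=\sum_{i=1}^np_iE_i .
\]
As in \cite{xu}, $D_S(p):=\sum_{i\notin S}p_i$ is the mass outside the face indexed by $S$.

\paragraph{Experts}
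We assume that $\varphi$ and its first two $\theta$-derivatives are jointly continuous, and that $\varphi$ grows at most polynomially in $\theta$, uniformly in $x$. We also assume that the features can be saturated. That is, there are a continuous, nowhere vanishing map $\varphi_\infty$ and points $\theta_R$ with $\|\theta_R\|\leq R$ such that, as $R\to\infty$,
\begin{equation}\label{eq:sat}
 \varepsilon_R:=\sup_{x,\ \|\theta-\theta_R\|\leq1}
 \Bigl(\|\varphi(\theta,x)-\varphi_\infty(x)\|+R^2\|\nabla_\theta\varphi\|+R^2\|\nabla^2_\theta\varphi\|\Bigr)\longrightarrow0 .
\end{equation}
The free output vectors of \cite[Section~6.1]{xu} correspond to $\varphi=1$, and affine experts to $\varphi=(1,x)$. Multilayer perceptrons of any depth with biases and GELU, SiLU, softplus, sigmoid, or tanh activations are also covered. There $\varphi$ consists of the constant $1$ and the last hidden layer. Take $\theta_R$ of norm $R$ with equal negative biases in that layer and all other entries zero. Then $\varepsilon_R$ decays exponentially. All parameters are trained, and \eqref{eq:sat} places no condition on the trajectory.

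\paragraph{Objective}
Fix a bounded measurable target $y:\X\to\R^d$. The pointwise excess loss is
\[
 \ell_x(f)=\tfrac12\|f-y(x)\|^2\qquad\text{or}\qquad
 \ell_x(f)=\operatorname{KL}\bigl(\operatorname{Softmax}y(x)\,\|\,\operatorname{Softmax}f\bigr).
\]
Noisy labels are included by taking $y$ to be the Bayes predictor. Write $\ell=\ell_x(f(x))$ and $r=\nabla\ell_x(f(x))$. In both cases
\begin{equation}\label{eq:loss}
 \tfrac12\|r\|^2\leq\ell\leq\ip{r}{f-y}\leq C(1+\ell).
\end{equation}
For cross-entropy, the first inequality is Pinsker's. The others hold because $\ip r{f-y}$ is $\ell$ plus the reverse divergence, which is bounded. The excess risk and the training objective are
\[
 \cL=\int\ell\,d\rho,\qquad \cH=\cL+\int\psi(\log Z)\,d\rho ,
\]
where, for a fixed $\kappa>0$, the penalty $\psi$ is one of
\[
 \psi_0=0,\qquad \psi_1(s)=\tfrac\kappa2s^2,\qquad \psi_2(s)=\kappa(e^s-1-s).
\]
The choice $\psi_0$ is plain training. After $\log n$ is subtracted from all biases, $\psi_1$ is the router z-loss of \cite{zoph}, and $\psi_2$ agrees with it to second order. With expert-to-router learning-rate ratio $\eta>0$, the flow is
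\begin{equation}\label{eq:flow}
 \frac{d\omega_i}{dt}=-\Lambda\nabla_{\omega_i}\cH,\qquad \Lambda=\operatorname{diag}(I,1,\eta I,\eta I).
\end{equation}

\paragraph{Initialization}
Let $\gamma$ have independent Gaussian coordinates with positive variances. Under $\gamma$, the blocks $A$ and $\theta$ are centered, $w\sim N(0,\sigma_w^2I)$, and $b\sim N(-(\sigma_w^2+\sigma_b^2)/2,\sigma_b^2)$. The mean of $b$ is irrelevant for $\psi_0$. It centers the other two penalties, since it gives
\begin{equation}\label{eq:center}
 \int e^{b+\ip wx}\,d\gamma=1\qquad(x\in\X).
\end{equation}
The $n$-expert model starts from the first $n$ terms of an i.i.d.\ sequence with law $\gamma$. Almost surely,
\begin{equation}\label{eq:init}
 \frac1n\sum_{i\leq n}\delta_{\omega_i(0)}\to\gamma\ \text{ weakly},\qquad
 \sup_n\frac1n\sum_{i\leq n}e^{4\|\omega_i(0)\|}<\infty .
\end{equation}
We work on this event, and the arguments are deterministic from here on. At time zero, \eqref{eq:init} gives $Z\to1$ and $f\to0$ uniformly in $x$, so $\cH(0)$ is bounded. Constants $c,C>0$ never depend on $n$.

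\subsection{Loss dissipation and limiting trajectories}

Except in Section~\ref{sec:common}, we use the time $\tau=t/n$, and a dot denotes $d/d\tau$. Fix $T>0$. A \emph{signal} is a pair $(\alpha,\beta)$, where $\alpha\in L^\infty(0,T;L^2(\mu;\R^d))$ and $(\beta_\tau)$ is a weak-$*$ measurable family of signed measures on $\X$ with uniformly bounded total variation. With $q=b+\ip wx$, its potential and its flow are
\begin{equation}\label{eq:P}
 P_\tau(\omega)=\int e^{q}\ip{\alpha_\tau}{A\varphi(\theta,\cdot)}\,d\mu+\int e^q\,d\beta_\tau,
 \qquad \dot\omega=\Lambda\nabla P_\tau(\omega).
\end{equation}
The vector field is $C^1$ in $\omega$, with local bounds uniform in $\tau$, so solutions are unique. Note that $\dot b=P_\tau(\omega)$.

Differentiating $\cH$ shows that each $\omega_i$ solves \eqref{eq:P} for the potential $P^n$ of the signal
\begin{equation}\label{eq:signal}
 \alpha^n=-\frac{h\,r}{Z},\qquad \beta^n=\frac{\ip rf-\psi'(\log Z)}{Z}\,\rho .
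\end{equation}
The objective is nonincreasing, and
\begin{equation}\label{eq:energy}
 \dot\cH=-\frac1n\sum_i\|\Lambda^{-1/2}\dot\omega_i\|^2,\qquad
 \frac1n\sum_i\int_0^\infty\|\dot\omega_i\|^2\,d\tau\leq C .
\end{equation}
In particular, \eqref{eq:flow} has a global solution. At $\tau=0$, $\alpha^n$ tends to $-h\nabla\ell_x(0)$. So unless the zero predictor is optimal, the mean initial speed of the experts in the time $\tau$ is of order one.

By \eqref{eq:energy}, $\frac1n\sum_i\|\omega_i\|$ is bounded on $[0,T]$. Jensen's inequality $\log Z\geq\frac1n\sum_iq_i$ then gives
\begin{equation}\label{eq:Zlow}
 Z\geq c\qquad\text{on }[0,T]\times\X .
\end{equation}

The next lemma is a standard compactness argument on path space, as in \cite[Chapter~8]{ags}.

\begin{lemma}[Limiting trajectories]\label{lem:limit}
Let $\Pi_n=\frac1n\sum_i\delta_{\omega_i(\cdot)}$, a measure on continuous paths on $[0,T]$. Every subsequence has a further subsequence along which $(\alpha^n,\beta^n)$ converges weak-$*$ to a signal $(\alpha,\beta)$ and $\Pi_n$ converges weakly to a law $\Pi$. Under $\Pi$, the path $\omega$ almost surely solves \eqref{eq:P}, $\omega(0)$ has law $\gamma$, and
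\begin{equation}\label{eq:action}
 \E\int_0^T\|\dot\omega\|^2\,d\tau<\infty .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:loss}, \eqref{eq:Zlow}, and $|\psi'|\leq C(1+\psi)$, the norms $\|\alpha^n_\tau\|_{L^2(\mu)}$ and $\|\beta^n_\tau\|_{\rm TV}$ are uniformly bounded. This gives weak-$*$ compactness. The functional $\|\omega(0)\|+\int_0^T\|\dot\omega\|^2$ has compact sublevel sets and bounded $\Pi_n$-means. Hence $(\Pi_n)$ is tight, and \eqref{eq:action} follows by lower semicontinuity.

Every path $\omega$ in the support of $\Pi$ is a uniform limit of paths $\omega^n$ in the supports of $\Pi_n$. The fields $\nabla P^n$ are locally Lipschitz, uniformly in $n$ and $\tau$. Thus $\int_0^\tau\nabla P^n(\omega^n)$ differs by $o(1)$ from $\int_0^\tau\nabla P^n(\omega)$, which tends to $\int_0^\tau\nabla P(\omega)$ by weak-$*$ convergence. So $\omega$ solves \eqref{eq:P}.
\end{proof}

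\section{Collapse with a common target}\label{sec:common}

In the reduced model of \cite{xu}, collapse follows from a single monotone quantity. The logits $q_i\in\R$ and outputs $E_i\in\R^d$ are free, $p=\operatorname{Softmax}(q)$, and $r=\sum_ip_iE_i-y$. The flow is
\[
 \frac{dq_i}{dt}=-p_i\ip r{E_i-y-r},\qquad \frac{dE_i}{dt}=-\eta p_ir .
\]
It conserves $\sum_iq_i$, which we normalize to zero. The quantity $\Psi_i$ below is a relative of the balancedness invariants of homogeneous networks \cite{du}.

\begin{proposition}[One favored expert freezes the others]\label{prop:common}
Define
\[
 \Psi_i=q_i-\frac{\|E_i-y\|^2}{2\eta},\qquad \delta_\ast=e^{-\max_j\Psi_j(0)},\qquad
 K_i=e^{q_i(0)}\bigl(1+\eta+\|E_i(0)-y\|+\|r(0)\|\bigr).
\]
Whenever the right-hand side is less than one,
\[
 \sup_{t\geq0}\bigl(|q_i(t)-q_i(0)|+\|E_i(t)-E_i(0)\|\bigr)\leq6K_i\sqrt{\delta_\ast/\eta}.
\]
\end{proposition}

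\begin{proof}
Let $W=\sum_je^{q_j}\geq n$. Differentiation gives $d\Psi_j/dt=p_j\|r\|^2$. Since $q_j\geq\Psi_j$, we obtain $-\frac d{dt}e^{-\Psi_j}\geq\|r\|^2/W$ for every $j$. Therefore $\int_0^\infty\|r\|^2/W\,dt\leq\delta_\ast$. By \cite[Theorem~4.2]{xu}, $\|r(t)\|\leq\|r(t_0)\|e^{-\eta(t-t_0)/n}$ for $t\geq t_0$. Splitting at the first time when $\|r\|\leq\sqrt{\eta\delta_\ast}$ gives
\[
 \int_0^\infty\frac{\|r\|}{W}\,dt\leq2\sqrt{\delta_\ast/\eta}.
\]
As long as its displacement is at most one, expert $i$ has speed at most $eK_i\|r\|/W$. Integration proves the claim.
\end{proof}

For $N(0,\sigma^2)$ logits and independent Gaussian outputs, $\log(1/\delta_\ast)\sim\sigma\sqrt{2\log n}$. At the interior limit found in \cite{xu}, almost every expert is therefore still close to its initial state. With several inputs the monotonicity is lost, because router rows can turn from one input to another. The next section replaces it by a volume estimate.

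\section{Rigidity of the limiting expert signal}

The component $\alpha$ of a signal is the only one that trains the experts. We show that finite dissipation forces it to vanish.

\begin{theorem}[Finite dissipation forces a zero expert signal]\label{thm:rigid}
Let $(\alpha,\beta)$ be any signal. Suppose that a random solution $\omega$ of \eqref{eq:P} on $[0,T]$ has initial law $\gamma$ and satisfies \eqref{eq:action}. Then $\alpha=0$.
\end{theorem}

The proof has three parts. An expert with a long router row sees the signal at essentially one input. If $\alpha\neq0$, this lets us trace a ball of very fast experts backward to initial states of moderate size. Finally, the flow distorts volume so little that these experts alone contradict \eqref{eq:action}.

\subsection{Localization at one input}

Let $\nu=d_x-1$ on the sphere and $\nu=0$ for finite $\X$. Define
\[
 k_L(x,x_0)=L^{\nu/2}e^{-L\|x-x_0\|^2/4},\qquad
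 a(\tau,x)=\alpha_\tau(x)\varphi_\infty(x)^\top,\qquad
 \alpha^\ast(\tau,x_0)=\sup_{L\geq1}\int k_L\|\alpha_\tau\|\,d\mu,
\]
where integrals against $k_L$ are taken in $x$. For $R\geq2$, all localization errors will be bounded by
\begin{align*}
 \zeta_R(\tau,x_0):={}&\sup_{L\geq R/2}\int k_L\,\|a(\tau,x)-a(\tau,x_0)\|\,d\mu
 +\Bigl(\varepsilon_R+\frac1R\Bigr)\bigl(\alpha^\ast(\tau,x_0)+\|a(\tau,x_0)\|\bigr)\\
 &+\frac1R\sup_{R/2\leq L\leq R^3}\int k_L\,d|\beta_\tau| .
\end{align*}
We claim that
\begin{equation}\label{eq:zeta}
 \zeta_R\to0\quad\text{in }L^1(d\tau\,d\mu)\qquad(R\to\infty).
\end{equation}
For finite $\X$ this is immediate. On the sphere, $\alpha^\ast$ is bounded by a multiple of the Hardy--Littlewood maximal function of $\alpha_\tau$, so it lies in $L^2(d\tau\,d\mu)$ \cite{stein}. This handles the second term. The first term vanishes in the limit at Lebesgue points and is dominated by $C(\alpha^\ast+\|a\|)$. For the third, $k_L\leq Ck_{2^j}$ when $2^j\leq L\leq2^{j+1}$, and $\int k_L\,d\mu(x_0)\leq C$. Summing over $O(\log R)$ dyadic scales bounds its $L^1$ norm by $C(\log R)/R$.

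Given $x_0\in\X$, we use the coordinates
\[
 w=Lx_0+\xi\quad(\xi\perp x_0),\qquad V=\frac AR,\qquad m=\int e^q\,d\mu,\qquad U=\frac1{Rm}.
\]
From now on $a$ and $\zeta_R$ are evaluated at $(\tau,x_0)$.

\begin{lemma}[Localized equations]\label{lem:local}
Fix $K\geq1$. For large $R$, consider the region
\begin{equation}\label{eq:region}
 R/2\leq L\leq R^3,\qquad \|\xi\|\leq\sqrt L,\qquad \|V\|\leq K,\qquad \|\theta-\theta_R\|\leq1 .
\end{equation}
There, with constants independent of $R$,
\begin{align}
 b+L&=\log(1/U)+O(\log R), & U P_\tau&=\ip aV+O(\zeta_R),\label{eq:l1}\\
 \dot U&=-2\ip aV+O(\zeta_R), & R^2U\dot V&=\eta a+O(\zeta_R),\label{eq:l2}\\
 |\dot L-\dot b|&\leq C\,\frac{\|a\|+\zeta_R}{UL}, & \|\dot\theta\|+|\Delta_\theta P_\tau|&\leq C\,\frac{\zeta_R}{R^2U}.\label{eq:l3}
\end{align}
Moreover,
\begin{equation}\label{eq:l4}
 \Bigl\|\frac d{d\tau}\frac\xi L\Bigr\|\leq C\,\frac{\zeta_R}{UL^{3/2}}\ \text{ on the sphere},\qquad
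 \|\dot\xi\|\leq C\,\frac{e^{-cR}}U\ \text{ for finite }\X .
\end{equation}
\end{lemma}

\begin{proof}
Put $z=\sqrt L\,\|x-x_0\|$. Then $\ip wx=L-z^2/2+\ip\xi{x-x_0}$, and the last term is at most $z$ in absolute value. Hence
\[
 m\asymp e^{b+L}L^{-\nu/2},\qquad (1+z^2)\,e^q/m\leq Ck_L .
\]
This gives the first estimate in \eqref{eq:l1}. Introduce the probability measure $\mu_w=e^q\mu/m$, its mean $\bar x$, and the signed measure
\[
 G=e^q\bigl(\ip{\alpha_\tau}{A\varphi}\,\mu+\beta_\tau\bigr).
\]
Then $\dot b=P_\tau=\int dG$ and $\dot w=\int x\,dG$. By \eqref{eq:sat} and the definition of $\zeta_R$,
\begin{equation}\label{eq:G}
 UG=\ip aV\,\mu_w+G',\qquad \int(1+z^2)\,d|G'|\leq C\zeta_R .
\end{equation}
Integrating the constant $1$ completes \eqref{eq:l1}. Next,
\[
 \dot U=-U\bigl(\dot b+\ip{\bar x}{\dot w}\bigr)=-(1+\|\bar x\|^2)\ip aV+O(\zeta_R),
\]
and $0\leq1-\|\bar x\|^2\leq\int\|x-x_0\|^2d\mu_w\leq C/R$. Also $\dot A=\eta m\int\alpha_\tau\varphi^\top d\mu_w=\eta m(a+O(\zeta_R))$. This proves \eqref{eq:l2}.

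The identity $\dot b-\dot L=\int z^2\,dG/(2L)$ gives the first bound in \eqref{eq:l3}. By \eqref{eq:sat}, the first two $\theta$-derivatives of $P_\tau$ are at most $Cm\|A\|\varepsilon_RR^{-2}\alpha^\ast$, which gives the second.

Finally, $\frac d{d\tau}(\xi/L)=L^{-1}\int\chi\,dG$, where $\chi(x)=x-\ip x{x_0}w/L$. The map $\chi$ is linear, vanishes at $w$, and satisfies $\|\chi\|\leq(1+z)/\sqrt L$ on $\X$. On the sphere $\bar x$ is parallel to $w$ by symmetry, so $\int\chi\,d\mu_w=0$ and only $G'$ contributes. For finite $\X$, the point $x_0$ does not contribute to $\dot\xi$. At the other points the signal is bounded and $k_L\leq e^{-cR}$. This proves \eqref{eq:l4}.
\end{proof}

\subsection{Backward trajectories from a regular point}

The signal may change sign at every time scale. We select a time at which all of its backward averages point the same way, using the rising-sun argument of Riesz \cite{riesz}.

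\begin{lemma}[A regular point with positive backward averages]\label{lem:point}
Under the hypotheses of Theorem~\ref{thm:rigid}, suppose $\alpha\neq0$. Then there are $x_0\in\X$, $\tau_0\in(0,T)$, a matrix $v$ of norm one, $g\in(0,1]$, and a sequence $R\to\infty$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\tau_0$ is a Lebesgue point of $a\in L^2(0,T)$, and $\E\,P_{\tau_0}(\omega(\tau_0))^2<\infty$;
\item $\int_\tau^{\tau_0}\ip av\geq g(\tau_0-\tau)$ for all $\tau\in[0,\tau_0]$;
\item $\zeta_R(\tau_0)\to0$ and $\sup_{0\leq\tau<\tau_0}\frac1{\tau_0-\tau}\int_\tau^{\tau_0}\zeta_R\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:zeta}, along a sequence $R\to\infty$ we have $\zeta_R(\cdot,x_0)\to0$ in $L^1(0,T)$ for almost every $x_0$. Since $\varphi_\infty$ vanishes nowhere, we can choose such an $x_0$ for which $a(\cdot,x_0)$ is a nonzero element of $L^2(0,T)$. By the weak-type $(1,1)$ maximal inequality, both quantities in (iii) tend to zero in measure as functions of $\tau_0$. Along a subsequence, (iii) thus holds for almost every $\tau_0$. Property (i) also holds almost everywhere, by \eqref{eq:action} and $\dot b=P_\tau$.

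Choose $v$ and $g$ so that $X(\tau)=\int_0^\tau\ip av-g\tau$ has a positive maximum. Property (ii) says that $X(\tau_0)=\max_{[0,\tau_0]}X$. The function $X$ maps the set of such times onto $[0,\max X]$. Since $X$ is absolutely continuous, this set has positive measure.
\end{proof}

Write $a_0=a(\tau_0)$. Properties (i) and (ii) give $\ip{a_0}v\geq g$. Given $M>0$, define $\lambda_1>0$ by $\|v+\lambda_1a_0\|^2=1+\eta M$. Let $\mathcal B_R$ be the ball of radius $1/2$ centered at
\[
 w=\Bigl(R+\frac{MR^2}2\Bigr)x_0,\qquad b=-R+\frac{MR^2}2,\qquad A=R(v+\lambda_1a_0),\qquad\theta=\theta_R .
\]

\begin{lemma}[Fast experts come from moderate initial states]\label{lem:back}
Fix $M$, and let $R$ be large along the sequence of Lemma~\ref{lem:point}. Every solution of \eqref{eq:P} with $\omega(\tau_0)\in\mathcal B_R$ extends backward to $[0,\tau_0]$. Uniformly over $\mathcal B_R$,
\[
 \|\omega(0)\|\leq3R,\qquad b(\tau_0)-b(0)=\frac{MR^2}2+O(\log R),\qquad \int_0^{\tau_0}|\Delta_\theta P_\tau(\omega)|\,d\tau=o(1).
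\]
\end{lemma}

\begin{proof}
Put $s_0=U(\tau_0)$, so that $\log(1/s_0)=MR^2+O(\log R)$ by \eqref{eq:l1}. Define
\[
 s=s_0+\tau_0-\tau,\qquad \bar L=R+\tfrac12\log(1/s),\qquad K=1+\sqrt{1+\eta M}.
\]
The inequalities
\begin{equation}\label{eq:boot}
 U\geq gs/2,\qquad |L-\bar L|\leq R/4,\qquad \|\xi\|\leq\sqrt L,\qquad\|V\|\leq K,\qquad\|\theta-\theta_R\|\leq1
\end{equation}
hold strictly at $\tau_0$. They imply \eqref{eq:region} and $L\asymp\bar L$. Suppose they hold on an interval $[\tau_1,\tau_0]$. We improve each of them, with errors that are uniform in $\tau_1$ and in the terminal point. Integrals below run over $[\tau,\tau_0]$, where $\tau\geq\tau_1$.

\emph{Step 1: accumulated errors.}
The backward averages of $\|a\|$ and $\zeta_R$ at $\tau_0$ are bounded. So \eqref{eq:l2} gives $U\leq Cs$, and hence $U\asymp s$. If a function $u\geq0$ has backward averages at most $u^\ast$, then $\int u\varpi\leq u^\ast\int\varpi$ for every weight $\varpi\geq0$ that is nondecreasing in $\tau$, by the layer-cake formula. For large $R$ this applies to the weights $1/s$, $1/(s\bar L)$, and $1/(s\bar L^{3/2})$. Their integrals are $O(R^2)$, $O(\log R)$, and at most $4\bar L(\tau)^{-1/2}$. Consequently,
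\begin{equation}\label{eq:errors}
 \int\frac{\zeta_R+\|a-a_0\|}U=o(R^2),\qquad
 \int\frac{\|a\|+\zeta_R}{UL}=O(\log R),\qquad
 \int\frac{\zeta_R}{UL^{3/2}}=o\bigl(L(\tau)^{-1/2}\bigr).
\end{equation}
For the term $\|a-a_0\|$, split the integral at $\tau_0-\delta$ with $\delta$ fixed. The part near $\tau_0$ is a small multiple of $R^2$ when $\delta$ is small, by the Lebesgue point property. The rest is $O(1/\delta)$.

\emph{Step 2: the output weights.}
By \eqref{eq:l2} and \eqref{eq:errors},
\[
 V=v+\lambda a_0+o(1),\qquad \lambda(\tau):=\lambda_1-\frac\eta{R^2}\int\frac1U .
\]
The leading terms in \eqref{eq:l2} cancel in the combination
$\frac d{d\tau}\bigl(R^2\|V\|^2+\eta\log U\bigr)=O(\zeta_R/U)$. Integrating from $\tau_0$ gives
\[
 \|V\|^2=1+\frac{\eta}{R^2}\log\frac1s+o(1)\leq1+\eta M+o(1).
\]
This improves the bound on $V$. It also shows that
\[
 2\lambda\ip{a_0}v+\lambda^2\|a_0\|^2=\frac\eta{R^2}\log\frac1s+o(1).
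\]
The right side is at least $-o(1)$, while the left side is negative for small $\lambda<0$. Since $\lambda$ is continuous and $\lambda(\tau_0)>0$, we conclude that
\[
 -o(1)\leq\lambda\leq\lambda_1,\qquad\text{and}\qquad \lambda=o(1)\ \text{ where }s\geq e^{-R}.
\]

\emph{Step 3: the reciprocal mass.}
By \eqref{eq:l2}, Step 2, and Lemma~\ref{lem:point}(iii),
\[
 U(\tau)=s_0+2\int\ip av+2\int\lambda\ip a{a_0}+o(1)(\tau_0-\tau).
\]
The times with $s\geq e^{-R}$ contribute $o(1)(\tau_0-\tau)$ to the second integral. At the remaining times, $\lambda\ip a{a_0}\geq-o(1)-C\|a-a_0\|$. These times form an interval of length at most $e^{-R}$ ending at $\tau_0$, on which $\|a-a_0\|$ has mean $o(1)$. Lemma~\ref{lem:point}(ii) now yields
\[
 U(\tau)\geq s_0+(2g-o(1))(\tau_0-\tau)\geq gs .
\]

\emph{Step 4: the router row and the hidden parameters.}
By \eqref{eq:l1}, $L+b=\log(1/s)+O(\log R)$. By \eqref{eq:l3} and \eqref{eq:errors}, $L-b=2R+O(\log R)$. Therefore
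\[
 L=\bar L+O(\log R),\qquad b=\bar L-2R+O(\log R).
\]
On the sphere, \eqref{eq:l4} and \eqref{eq:errors} give $\|\xi\|\leq L/L(\tau_0)+o(\sqrt L)=o(\sqrt L)$. For finite $\X$, we get $\|\xi\|\leq\frac12+O(R^2e^{-cR})$. Finally, \eqref{eq:l3} gives $\int(\|\dot\theta\|+|\Delta_\theta P|)=o(1)$, so $\|\theta-\theta_R\|\leq\frac12+o(1)$.

All inequalities in \eqref{eq:boot} are thus strict for large $R$, and the solution stays in a compact set. It extends to $\tau=0$ by continuation. At that time $s\asymp1$, so $\|w\|$, $-b$, and $\|A\|$ are all $R+o(R)$, and $\|\theta\|\leq R+1$. More precisely, $b(0)=-R+O(\log R)$. The three claims follow.
\end{proof}

\subsection{Volume distortion and infinite dissipation}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose $\alpha\neq0$, and apply Lemma~\ref{lem:point}. There is a constant $C_0>0$, depending only on $\gamma$, such that the density of $\gamma$ is at least $e^{-C_0R^2}$ on $\{\|\omega\|\leq3R\}$ for all $R\geq1$. Take $M=C_0+1$, and let $\Phi$ be the backward flow map from time $\tau_0$ to time $0$ on $\mathcal B_R$.

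Since $\|x\|=1$, we have $\Delta_wP_\tau=\partial_b^2P_\tau=P_\tau$. Also $P_\tau$ is affine in $A$. Along a trajectory, the divergence of the vector field is therefore
\[
 \operatorname{div}(\Lambda\nabla P_\tau)=2P_\tau+\eta\Delta_\theta P_\tau=2\dot b+\eta\Delta_\theta P_\tau .
\]
Liouville's formula and Lemma~\ref{lem:back} give $\det D\Phi=\exp(-MR^2+O(\log R))$. By uniqueness of solutions and a change of variables,
\[
 \Pr\bigl(\omega(\tau_0)\in\mathcal B_R\bigr)=\gamma\bigl(\Phi(\mathcal B_R)\bigr)\geq\exp\bigl(-(M+C_0)R^2-O(\log R)\bigr).
\]
On $\mathcal B_R$, \eqref{eq:l1} and $\zeta_R(\tau_0)\to0$ give
\[
 P_{\tau_0}\geq\frac{g-o(1)}{U}\geq\exp\bigl(MR^2-O(\log R)\bigr).
\]
Hence $\E\,P_{\tau_0}(\omega(\tau_0))^2\geq\exp(R^2-O(\log R))$. Letting $R\to\infty$ contradicts Lemma~\ref{lem:point}(i).
\end{proof}

\section{Collapse under an affine router}

Theorem~\ref{thm:rigid} shows that $r/Z$ tends to zero weakly, which could still be caused by oscillation. The evolution of the mean bias upgrades this to strong convergence. It also shows that typical router rows do not move.

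\begin{theorem}[Inevitable collapse]\label{thm:collapse}
Let $\psi\in\{\psi_0,\psi_1,\psi_2\}$ and $T>0$. Define
\[
 d_i=\sup_{\tau\leq T}\|\omega_i(\tau)-\omega_i(0)\|,\qquad
 \delta_n=\frac1n\sum_{i=1}^nd_i,\qquad S_n=\{i:d_i>\sqrt{\delta_n}\}.
\]
Almost surely, $\delta_n\to0$, so $|S_n|\leq n\sqrt{\delta_n}=o(n)$. Moreover,
\begin{equation}\label{eq:face}
 \int_0^T\!\!\int D_{S_n}(p)\,\ell\,d\rho\,d\tau\longrightarrow0 .
\end{equation}
\end{theorem}

Thus, outside a vanishing fraction of times and inputs, either the prediction is already correct or routing has concentrated on the face spanned by $o(n)$ experts.

\begin{proof}
Consider
\[
 Q_n:=\frac{\ip r{f-y}}Z+\Bigl(1-\frac1Z\Bigr)\psi'(\log Z).
\]
Both terms are nonnegative. We prove that $\delta_n\to0$ and
\begin{equation}\label{eq:Q}
 \int_0^T\!\!\int Q_n\,d\rho\,d\tau\longrightarrow0 .
\end{equation}
It suffices to do so along the subsequences of Lemma~\ref{lem:limit}. By Theorem~\ref{thm:rigid}, $\alpha=0$. The limiting paths therefore keep $(A,\theta)$ constant and satisfy
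\[
 \dot b=\int e^q\,d\beta_\tau,\qquad \dot w=\int xe^q\,d\beta_\tau .
\]
Put $B=B(\tau)=\int_0^\tau\|\beta_u\|_{\rm TV}\,du$.

\emph{Step 1: the mean bias in the limit.}
Let $Y=e^{b(0)+\|w(0)\|}$, which has moments of all orders. On the event $YB\leq1/6$, a continuity argument gives $|b-b(0)|+\|w-w(0)\|\leq2eYB<1$ on $[0,\tau]$. On this event,
\[
 \Bigl|\,b(\tau)-b(0)-\int_0^\tau\!\!\int e^{b(0)+\ip{w(0)}x}\,d\beta_u\,du\,\Bigr|\leq CY^2B^2 .
\]
The complementary event has probability at most $CB^4$. The left side has a bounded second moment by \eqref{eq:action}, so that event contributes at most $CB^2$ to its expectation. Using \eqref{eq:center}, we obtain
\begin{equation}\label{eq:meanb}
 \E\,[b(\tau)-b(0)]=\int_0^\tau\beta_u(\X)\,du+O(B^2).
\end{equation}

\emph{Step 2: the mean bias at finite $n$.}
Shifting all biases leaves $f$ unchanged, so $\frac1n\sum_i\dot b_i=-\int\psi'(\log Z)\,d\rho$. Together with \eqref{eq:signal}, this gives the exact identity
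\[
 \int Q_n\,d\rho=\beta^n_\tau(\X)+\int\ip{\alpha^n_\tau}y\,d\mu-\frac1n\sum_i\dot b_i .
\]
By \eqref{eq:energy}, $\frac1n\sum_id_i^2\leq C$, so displacements are uniformly integrable under $\Pi_n$. Integrate in time, pass to the limit, and use $\alpha=0$ and \eqref{eq:meanb}. The result is
\begin{equation}\label{eq:QB}
 \lim_n\int_0^\tau\!\!\int Q_n\,d\rho\,du\leq CB(\tau)^2\qquad(0\leq\tau\leq T).
\end{equation}

\emph{Step 3: the router signal vanishes.}
If $|\log Z|\leq1$, then $\psi'(\log Z)^2\leq CQ_n$. Otherwise $|\psi'(\log Z)|\leq2Q_n$. By \eqref{eq:Zlow}, the measure
\[
 \beta^n+\ip{\alpha^n}y\,\mu=\frac{\ip r{f-y}-\psi'(\log Z)}Z\,\rho
\]
has a $\rho$-density of absolute value at most $C(Q_n+\sqrt{Q_n})$. This measure converges weak-$*$ to $\beta$. Suppose $B(T)>0$, and let $\tau_1$ be the last zero of $B$. For $\tau>\tau_1$, lower semicontinuity of the total variation on $(\tau_1,\tau)\times\X$, the Cauchy--Schwarz inequality, and \eqref{eq:QB} give
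\[
 B(\tau)\leq CB(\tau)^2+C\sqrt{\tau-\tau_1}\,B(\tau).
\]
Dividing by $B(\tau)$ and letting $\tau\downarrow\tau_1$ yields a contradiction. So $B(T)=0$.

Now \eqref{eq:QB} gives \eqref{eq:Q}. The law $\Pi$ is concentrated on constant paths, so $\delta_n\to0$ by uniform integrability. Finally, the logits of experts outside $S_n$ change by at most $2\sqrt{\delta_n}$. Hence $D_{S_n}(p)\leq C/Z$, and $D_{S_n}(p)\,\ell\leq CQ_n$ by \eqref{eq:loss}. This proves \eqref{eq:face}.
\end{proof}

By \eqref{eq:init}, removing $o(n)$ experts and moving the others by $o(1)$ does not affect the limits of the initial averages. Uniformly on $[0,T]\times\X$, therefore,
\begin{equation}\label{eq:bulk}
 \frac1n\sum_{i\notin S_n}e^{q_i}\to1,\qquad \frac1n\sum_{i\notin S_n}e^{q_i}E_i\to0 .
\end{equation}
The quantity $n\|p\|^2$ measures routing imbalance. It equals one for uniform routing, and at initialization it tends to $e^{\sigma_w^2+\sigma_b^2}$. It diverges during training, whether or not the target is learned.

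\begin{corollary}[Unbounded routing imbalance]
Suppose that $\varphi$ is bounded, as it is for constant, affine, and tanh experts, and that $\int\ell_x(0)\,d\rho>0$. Then for every $T>0$, almost surely,
\[
 \int_0^T\!\!\int n\|p\|^2\,d\rho\,d\tau\longrightarrow\infty .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:Q}, every subsequence has a further subsequence along which $\ell/Z\to0$ almost everywhere. Fix such a point $(\tau,x)$ with $\tau>0$ and $\ell_x(0)>0$. Along the indices $n$ with $Z\geq2$, \eqref{eq:bulk} shows that $S_n$ eventually has routing mass at least $1/3$. Then $n\|p\|^2\geq n/(9|S_n|)\to\infty$.

Along the other indices $\ell\to0$, so $\|f\|$ is eventually at least some $c(x)>0$. By \eqref{eq:bulk}, $f=\sum_{i\in S_n}p_iE_i+o(1)$. By \eqref{eq:init} and \eqref{eq:energy}, $\frac1n\sum_{i\in S_n}\|E_i\|^2\leq C\tau+o(1)$. The Cauchy--Schwarz inequality now gives $\liminf n\|p\|^2\geq c(x)^2/(C\tau)$. Since $\int_0^Td\tau/\tau=\infty$, Fatou's lemma completes the proof.
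\end{proof}

\section{Global convergence with a router z-loss}

Estimate \eqref{eq:Q} allows a residual to survive only where the normalizer $Z$ diverges. A z-loss excludes this case.

\subsection{Convergence to the Bayes risk}

\begin{theorem}[Global convergence]\label{thm:global}
Let $\psi\in\{\psi_1,\psi_2\}$, with any $\kappa>0$. Almost surely, for every $T>0$,
\[
 \int_0^T\cL\,d\tau\longrightarrow0 .
\]
If in addition $\X$ is finite or $\psi=\psi_2$, then $\sup_{\tau\geq T}\cL(\tau)\leq\cH(T)\to0$.
\end{theorem}

\begin{proof}
The function $(1-e^{-s})\psi'(s)$ is bounded away from zero outside every neighborhood of $s=0$. By \eqref{eq:Q} and \eqref{eq:loss}, $Z\to1$ and $r\to0$ in $d\tau\,d\rho$-measure. Since $r$ is bounded in $L^2$, it tends to zero in $L^1$. Hence $\int_0^T\!\int\ip ry\,d\rho\,d\tau\to0$.

It remains to exclude large errors on small sets. Each expert is linear in $A_i$, so
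\[
 \frac d{d\tau}\,\frac1{2\eta n}\sum_i\|A_i\|^2=-\int\ip rf\,d\rho .
\]
By Theorem~\ref{thm:collapse} and \eqref{eq:init},
\[
 \int_0^T\!\!\int\ip rf\,d\rho\,d\tau
 \leq\frac1{2\eta n}\Bigl(\sum_{i\in S_n}\|A_i(0)\|^2+2\sqrt{\delta_n}\sum_{i\notin S_n}\|A_i(0)\|\Bigr)\longrightarrow0 .
\]
The first claim follows from $0\leq\ell\leq\ip r{f-y}$.

For the second claim, note that $\psi(\log Z)\to0$ in measure. If $\X$ is finite, this function is bounded by $\cH(0)/\min h$. If $\psi=\psi_2$, it is at most $2Q_n$ where $\log Z\geq1$, and it is bounded elsewhere by \eqref{eq:Zlow}. In both cases it tends to zero in $L^1$. Monotonicity gives $T\,\cH(T)\leq\int_0^T\cH\,d\tau\to0$.
\end{proof}

Since $Z\to1$ in measure, \eqref{eq:bulk} shows that the experts in $S_n$ receive a vanishing share of the routing mass while supplying the whole prediction. So the z-loss keeps routing mass on the other experts, but it does not train them.

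\subsection{Exact interpolation and permanent collapse on finite data}

On finite data, the untrained experts provide a Polyak--\L ojasiewicz inequality \cite{polyak}. This extends both theorems to infinite time.

\begin{corollary}[Zero loss with permanently untrained experts]\label{cor:finite}
Let $\X$ be finite, let $\ell$ be the square loss, and let $\psi\in\{\psi_1,\psi_2\}$. Almost surely, for all large $n$, the parameters converge as $\tau\to\infty$, and $\cH(\tau)\leq\cH(1)e^{-c(\tau-1)}$ for $\tau\geq1$. Moreover,
\[
 \frac1n\sum_{i=1}^n\ \sup_{\tau\geq0}\|\omega_i(\tau)-\omega_i(0)\|\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
At a fixed time, $(\alpha,\beta)$ is a vector in a finite-dimensional space. Its potential $P$ vanishes identically only if $(\alpha,\beta)=0$. Indeed, the functions $w\mapsto e^{\ip wx}$, $x\in\X$, are linearly independent, $A$ is arbitrary, and $\varphi(\theta_R,x)\neq0$ for large $R$. By compactness, $\int\min(P^2,1)\,d\gamma$ has a positive lower bound over unit vectors $(\alpha,\beta)$. These integrands are uniformly bounded and locally equicontinuous. So a positive lower bound persists for all probability measures in a weak neighborhood of $\gamma$.

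Thus there is $\delta>0$ with the following property. For large $n$, whenever the mean displacement from initialization is at most $\delta$,
\[
 -\dot\cH\geq\frac1n\sum_iP^n_\tau(\omega_i)^2\geq c\,\|(\alpha^n_\tau,\beta^n_\tau)\|^2\geq c'\cH .
\]
The last step uses \eqref{eq:signal}, the bounds on $f$ and $|\log Z|$ implied by $\cH\leq C$, and $\psi\leq C(\psi')^2$ on bounded sets. While this inequality holds, $\cH$ decays exponentially and
\[
 \frac1n\sum_i\|\dot\omega_i\|\leq C\sqrt{-\dot\cH}\leq-C'\frac d{d\tau}\sqrt\cH .
\]
By Theorems~\ref{thm:collapse} and~\ref{thm:global} with $T=1$, the mean displacement up to time one tends to zero, and so does $\cH(1)$. For large $n$ the mean displacement therefore never reaches $\delta$, and the mean path length after time one is at most $C'\sqrt{\cH(1)}$. All claims follow.
\end{proof}

\section{Discussion and conclusions}

With many experts and Gaussian initialization, softmax routing assigns the learning to a vanishing fraction of the experts. This requires no structure in the target and no separation of learning rates. The interior limit of \cite{xu} is compatible with this picture, since positive routing probabilities need not produce appreciable training. A centered z-loss leaves the collapse in place and makes the few trained experts sufficient to reach the Bayes risk.

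The main theorems give no rate in $n$. Proposition~\ref{prop:common} suggests that the relevant large parameter is $\sigma\sqrt{\log n}$, so the effect can set in slowly when the initial logit variance $\sigma^2$ is small. The unbounded support of $\gamma$ matters. If all parameters start in a fixed bounded set, their velocities are Lipschitz in $\tau$ for a short time, uniformly in $n$, and typical experts do move. Our proof also uses random router biases, dense routing, and continuous time. Bias-free routers, top-$k$ dispatch, and adaptive optimizers are not covered.

For plain training we do not determine which of the two alternatives in \eqref{eq:face} occurs. It remains open whether the risk can stay bounded away from zero without a z-loss, and how many experts $S_n$ contains.

\end{document}
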